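# Testing Transfer Learning Sufficiency with a Minimal Source Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer learning is called sufficient when the features learned on a source task retain everything that the covariates say about a target response. Lin, Gao, Wang and Wang (2023) proposed a test of this hypothesis. With $N$ source observations, $n$ target observations and dimension $p=O(n)$, their null limit requires $N\gg n^2p$, and they left the case of comparable sample sizes open. We construct a test whose null limit is standard normal whenever $N\gg p$, with no relation imposed between $n$ and $(N,p)$. The two covariate distributions are unknown and sub-Gaussian, and no sparsity is assumed. The test attains the minimax squared separation rate $\sqrt p/\min(n,N)$. It matches the oracle statistic when $N\gg n+p$, and no statistic can do so under a weaker condition. We also show that the exact threshold for the original statistic is $N\gg n\sqrt p$.

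**KEYWORDS:** Conditional Score; High Dimensional Testing; Logistic Regression; Minimax Rate; Transfer Learning Sufficiency

## 1. INTRODUCTION

A high dimensional classifier is hard to train when labels are scarce. A common remedy is to learn a few features on a related source dataset and to fit the target model on those features alone. This reduction is harmless only if the discarded directions carry no further information about the target response. It is therefore useful to test whether they do.

Lin et al. (2023) formulated this problem for a multinomial logistic source model and a binary logistic target model. Their statistic adds up the squared covariances between the target residuals and the covariates, with diagonal terms removed as in Lan et al. (2014) and Guo and Chen (2016). Their Theorems 4–6 show that it is equivalent to an oracle statistic and asymptotically normal under the null. The proof needs a source sample so large that its estimation error can be ignored. No power theory is given, and their concluding section asks for a test that works with comparable sample sizes.

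Related work compares two regressions directly. Gao and Wang (2022) allow dense coefficients, but use linearity to eliminate the nuisance parameter. Ma et al. (2021) and Peng et al. (2026) cover logistic models, but assume sparsity. To our knowledge, the sample size condition of Lin et al. (2023) has not been relaxed. The table compares it with ours.

| Result | Condition for the $N(0,1)$ null limit | When $p\asymp n$ |
|---|---|---|
| Lin et al. (2023) | $N\gg n^2(p+\log N)$ and $p=O(n)$ | $N\gg n^3$ |
| Their statistic, Theorem 1 | $N\gg n\sqrt p+p$ | $N\gg n^{3/2}$ |
| New statistic, Theorem 3 | $N\gg p$ | $N\gg n$ |

Theorem 3 is our main result. It permits $n\asymp N$, $n\gg N$ and $p\gg n$, and it gives the asymptotic power. Theorems 4 and 5 supply lower bounds that apply to all procedures.

The main difficulty is bias. A cross product of two independent fits, in the spirit of Chen and Qin (2010), removes the effect of source variance on the mean of the statistic. The target score can still have a bias of order $p/N$, whereas the test tolerates only $o(p^{1/4}/\sqrt N)$ when $n\asymp N$. We reduce the bias to order $(p+\log^2N)^{3/4}/N$ by treating each estimated linear predictor as a measurement with Gaussian error.

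Several ingredients are borrowed. The measurement error correction is the conditional score of Stefanski and Carroll (1987), and the reduction to binary regressions is that of Begg and Gray (1984). Leave-one-out expansions of the kind we use appear in El Karoui et al. (2013), Sur and Candès (2019) and Yadlowsky et al. (2021). Gaussian approximations for M-estimators under non-Gaussian designs are studied by Yaakoubi et al. (2026), Louart (2026) and Zhang et al. (2026). Proposition C.4 of the last paper has error $N^{-1/8}$ in the proportional regime, which is too large for our purpose. We prove the bound we need by Stein's method and an iterated variance inequality, an idea related to Chatterjee (2009).

Section 2 presents the model, the test and the theorems. Section 3 discusses what remains open. All proofs are in the Appendix.

## 2. TRANSFER LEARNING MODEL AND TEST

### 2.1. Model and Technical Conditions

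The source data $(X_i^*,Y_i^*)$, $i\le N$, and the target data $(X_i,Y_i)$, $i\le n$, are two independent i.i.d. samples. The covariates lie in $\mathbb R^p$, while $Y^*\in\{0,\dots,K\}$ and $Y\in\{0,1\}$. With $g(u)=e^u/(1+e^u)$, the models are
$$
P(Y^*=k\mid X^*)=\frac{\exp(X^{*\top}\beta_k)}{1+\sum_{l=1}^K\exp(X^{*\top}\beta_l)}\quad(1\le k\le K),\qquad P(Y=1\mid X)=g(X^\top\theta).
$$
Let $B=(\beta_1,\dots,\beta_K)$, and let $d$ be the distance from $\theta$ to the column space of $B$. Sufficiency is the hypothesis $H_0:d=0$. Write $\|\cdot\|$ for the Euclidean or operator norm. Fix $K$ and a constant $R\ge2$.

- **(C1)** $n\to\infty$, $p\to\infty$ and $p/N\to0$.
- **(C2)** For both $x=X$ and $x=X^*$, and every unit vector $u$, we have $E\exp\{(u^\top x)^2/R^2\}\le2$ and $E(u^\top x)^2\ge1/R$.
- **(C3)** $\|\theta\|\le R$, and the singular values of $B$ lie in $[1/R,R]$.

Condition (C2) is part of the assumptions of Lin et al. (2023). It requires neither independent coordinates nor a common covariate law. Under $H_0$, Condition (C3) amounts to their moment bound on $B^\top X$, together with the bounded coefficient and nondegenerate information used in their Appendix B. All distributions may vary with $(n,N,p)$.

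Let $\gamma\in\mathbb R^K$ maximize the expected logistic log-likelihood of $Y$ on $B^\top X$. Define
$$
\varepsilon=Y-g(X^\top B\gamma),\quad \eta=E(\varepsilon X),\quad \Sigma=E(\varepsilon^2XX^\top),\quad J=E\{g'(X^\top B\gamma)XX^\top\}.
$$
Then $B^\top\eta=0$. Appendix A shows that $\gamma$ is bounded and that $\|\eta\|\asymp\|\theta-B\gamma\|\ge d$. Under $H_0$ we have $\theta=B\gamma$ and $\eta=0$. The oracle statistic is
$$
T^*=\frac1{n(n-1)}\sum_{i\ne j}\varepsilon_i\varepsilon_jX_i^\top X_j .
$$

### 2.2. The Plug-in Test Statistic

Estimate $B$ by source maximum likelihood, and then $\gamma$ by target maximum likelihood. Let $T_P$ be $T^*$ computed with the resulting residuals $\hat\varepsilon_i$. Put $\hat\sigma_P^2=2\hat t/n^2$, where
$$
\hat t=\frac1{n(n-1)}\sum_{i\ne j}\hat\varepsilon_i^2\hat\varepsilon_j^2(X_i^\top X_j)^2. \tag{2.1}
$$
Up to factors tending to one, $T^*$, $T_P$ and $T_P/\hat\sigma_P$ are the statistics $T_2^*$, $T_2$ and $T_4$ of Lin et al. (2023).

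**Theorem 1.** *Assume (C1)–(C3) and $H_0$.*

1. *If $n\sqrt p/N\to0$, then $T_P=T^*+o_p(\sqrt p/n)$ and $T_P/\hat\sigma_P\to_dN(0,1)$.*
2. *Suppose $\|\theta\|\ge1/R$. Then this normal limit holds only if $n\sqrt p/N\to0$. If $n\sqrt p/N\to\infty$, then $T_P/\hat\sigma_P\to_p\infty$.*

Appendix B gives the proof. In particular, when $n\asymp N$ the plug-in test rejects such a true null with probability tending to one. A different statistic is needed.

### 2.3. A Corrected Pseudo Residual

For $y\in\{-1,0,1\}$, define the conditional score $\psi(y,u;v)=y\,g(-yu-v/2)$. Note that $\psi(2Y-1,u;0)=Y-g(u)$. Throughout, $\mathcal N$ is an independent standard normal variable. If $P(y=1)=e^uP(y=-1)$, then
$$
E\,\psi(y,u+\sqrt v\,\mathcal N;v)=0\qquad\text{for all }v\ge0. \tag{2.2}
$$
Indeed, $g(t)=e^tg(-t)$ and Gaussian tilting give $Eg(u+\sqrt v\mathcal N-v/2)=e^uEg(-u-\sqrt v\mathcal N-v/2)$.

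Identity (2.2) needs an error that is independent of the label. To remove the influence of an observation on its own fitted value, define $\phi=\phi(y,u;h,v)$, for $|h|\le1$, as the unique solution of
$$
\phi=\psi(y,u-h\phi;v). \tag{2.3}
$$
Since $-1/4\le\partial_u\psi\le0$, the function $\phi$ is nonincreasing in $u$ and has bounded derivatives of every order. To first order in $h=v$, it reproduces the adjustment of Firth (1993).

Split the source data into two halves, each consisting of four folds of size $m=\lfloor N/8\rfloor$. Write $x_i=X_i^*$ and $y_{ik}=1(Y_i^*=k)-1(Y_i^*=0)$. A *tuning* is an array $(h_{ik},v_{ik})$. Within each half, use the following two operations.

**Fit.** In each fold and for each $k$, let $\hat\beta_k$ solve
$$
\sum_i\phi(y_{ik},x_i^\top b;h_{ik},v_{ik})\,x_i=0. \tag{2.4}
$$
This is a concave maximization. Let $\phi_{ik}$ and $w_{ik}$ be the values of $\phi$ and $-\partial_u\phi$ at the solution. Set $H_k=\sum_iw_{ik}x_ix_i^\top$ and $S_{kl}=\sum_i\phi_{ik}\phi_{il}x_ix_i^\top$.

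**Update.** For $i$ in fold $s$, with superscripts denoting folds modulo 4, set
$$
h_{ik}=x_i^\top(H_k^{(s+1)})^{-1}x_i,\qquad v_{ik}=x_i^\top(H_k^{(s+1)})^{-1}S_{kk}^{(s+2)}(H_k^{(s+3)})^{-1}x_i .
$$

Start from the zero tuning, run $\lceil\log m\rceil$ rounds, and fit once more. For half $a\in\{1,2\}$, let $\hat B_a$ be the average of the four fitted matrices. Put
$$
\hat V_{a,kl}=\tfrac14(H_k^{(1)})^{-1}S_{kl}^{(2)}(H_l^{(3)})^{-1},\qquad \hat V_a(c)=\sum_{k,l}c_kc_l\hat V_{a,kl}.
$$
For $c\in\mathbb R^K$, the corrected target residual and its mean score are
$$
r_a(X,Y;c)=\psi\big(2Y-1,X^\top\hat B_ac;\,X^\top\hat V_a(c)X\big),\qquad \eta_a(c)=E\{r_a(X,Y;c)X\mid\text{source data}\}.
$$

To describe their behavior, let $\varepsilon_{ik}^*=\psi(y_{ik},x_i^\top\beta_k;0)$ and $\mathcal I_k=E\{y_{ik}^2g'(x_i^\top\beta_k)x_ix_i^\top\}$. Define
$$
\Omega_{kl}=\mathcal I_k^{-1}E(\varepsilon_{ik}^*\varepsilon_{il}^*x_ix_i^\top)\mathcal I_l^{-1},\qquad
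L_a=-\frac J{4m}\sum_{i\in\text{half }a}\sum_k\gamma_k\varepsilon_{ik}^*\mathcal I_k^{-1}x_i,
$$
and put $\Gamma=\operatorname{cov}(L_a)$ and $\rho^2=\sqrt p\,(1/n+\|\gamma\|^2/N)$.

**Theorem 2.** *Assume (C1)–(C3). Then $\|\hat B_a-B\|+\|4m\hat V_{a,kl}-\Omega_{kl}\|=o_p(1)$, and*
$$
\eta_a(\gamma)=\eta+L_a+D_a+\zeta_a .
$$
*Here $D_a$ and $\zeta_a$ depend only on half $a$, and they satisfy $ED_a=0$, $\|\operatorname{cov}(D_a)\|\le o(1)\|\gamma\|^2/N$ and $\|\zeta_a\|=o_p(\rho+\|\eta\|)$.*

This is proved in Appendix C. At the resolution of the test, the source error therefore acts as the centered average $L_a$, however slowly $p/N$ tends to zero.

### 2.4. A Cross-Fitted Test Statistic

Let $\tilde\gamma$ be the logistic maximum likelihood estimator for $Y_i$ on $\hat B_1^\top X_i$. Let $\hat\gamma$ minimize $\|G_n(c)\|$ over $\|c-\tilde\gamma\|\le1$, where $G_n(c)=n^{-1}\sum_ir_1(X_i,Y_i;c)\hat B_2^\top X_i$. With $\hat\varepsilon_{ai}=r_a(X_i,Y_i;\hat\gamma)$, our statistic is
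$$
T=\frac1{n(n-1)}\sum_{i\ne j}\hat\varepsilon_{1i}\hat\varepsilon_{2j}X_i^\top X_j .
$$
Its scale and the corresponding estimator are
$$
\sigma^2=\frac{2\operatorname{tr}(\Sigma^2)}{n^2}+\frac{2\operatorname{tr}(\Sigma\Gamma)}n+\operatorname{tr}(\Gamma^2),\qquad
\hat\sigma^2=\frac{2\hat t}{n^2}+1(p\le n)\Big\{\frac{2\operatorname{tr}(\hat\Sigma\hat\Gamma)}n+\operatorname{tr}(\hat\Gamma^2)\Big\}.
$$
Here $\hat t$ is (2.1) with residuals $\hat\varepsilon_{1i}$, and
$$
\hat\Sigma=n^{-1}\sum_i\hat\varepsilon_{1i}^2X_iX_i^\top,\quad \hat J=n^{-1}\sum_ig'(X_i^\top\hat B_1\hat\gamma)X_iX_i^\top,\quad \hat\Gamma=\hat J\hat V_1(\hat\gamma)\hat J .
$$
We reject $H_0$ when $T>z_{1-\alpha}\hat\sigma$, where $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$ is the standard normal quantile. If some step is undefined, we do not reject. The proofs show that this has probability $o(1)$.

**Theorem 3.** *Assume (C1)–(C3). Whether or not $H_0$ holds, $\sigma\asymp\rho^2$, $\hat\sigma=\sigma+o_p(\sigma+\|\eta\|^2)$, and*
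$$
T=\|\eta\|^2\{1+o_p(1)\}+\sigma\mathcal Z,\qquad \mathcal Z\to_dN(0,1).
$$
*Moreover:*

1. *Under $H_0$, $T/\hat\sigma\to_dN(0,1)$.*
2. *The rejection probability is $\Phi(\|\eta\|^2/\sigma-z_{1-\alpha})+o(1)$.*
3. *Under $H_0$, if also $N/n\to\infty$, then $T=T^*+o_p(\sqrt p/n)$.*

See Appendix D for the proof. Part 1 answers the question about comparable sample sizes. The two terms of $\sigma^2$ that contain $\Gamma$ are the cost of learning the features.

### 2.5. Optimality

We next ask whether another procedure could use fewer source observations, or detect smaller departures from $H_0$.

**Theorem 4.** *Let $n,p\to\infty$. A statistic that equals $T^*+o_p(\sqrt p/n)$ along every sequence of null distributions satisfying (C2)–(C3) exists if and only if $N/(n+p)\to\infty$.*

**Theorem 5.** *Fix $\alpha,\omega\in(0,1)$, and put $\varrho=\sqrt p/\min(n,N)$. There are $c_0,C_0>0$, depending only on $(K,R,\alpha,\omega)$, such that the following hold over the class (C2)–(C3) whenever $\min(n,p)\ge C_0$ and $N\ge C_0p$.*

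1. *Our test has rejection probability within $\omega$ of $\alpha$ at every null distribution. Its power is at least $1-\omega$ whenever $d^2\ge C_0\varrho$.*
2. *Every level-$\alpha$ test has power at most $\alpha+\omega$ at some distribution with $d^2\ge c_0\min(\varrho,1)$.*

Both theorems are proved in Appendix E. Neither has a logarithmic gap, and both lower bounds hold even when the covariates are known to be standard normal.

## 3. CONCLUDING REMARKS

Sufficiency can be tested at the minimax rate once the source sample is a large multiple of the dimension. Oracle behavior is possible exactly when $N\gg n+p$. Some questions remain. We keep $K$ fixed, as the proofs of Lin et al. (2023) do. When $N/p$ is a large constant we control the level only up to a small error, and we give no test for $N<p$. Finally, our results are theoretical, and the finite sample cost of splitting the source data has not been studied numerically.

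## REFERENCES

Begg, C. B. and Gray, R. (1984), "Calculation of polychotomous logistic regression parameters using individualized regressions," *Biometrika*, 71, 11–18.

Chatterjee, S. (2009), "Fluctuations of eigenvalues and second order Poincaré inequalities," *Probability Theory and Related Fields*, 143, 1–40.

Chen, S. X. and Qin, Y.-L. (2010), "A two-sample test for high-dimensional data with applications to gene-set testing," *Annals of Statistics*, 38, 808–835.

de Jong, P. (1987), "A central limit theorem for generalized quadratic forms," *Probability Theory and Related Fields*, 75, 261–277.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C., and Yu, B. (2013), "On robust regression with high-dimensional predictors," *PNAS*, 110, 14557–14562.

Firth, D. (1993), "Bias reduction of maximum likelihood estimates," *Biometrika*, 80, 27–38.

Gao, F. and Wang, T. (2022), "Two-sample testing of high-dimensional linear regression coefficients via complementary sketching," arXiv:2011.13624.

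Gill, R. D. and Levit, B. Y. (1995), "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, 1, 59–79.

Guo, B. and Chen, S. X. (2016), "Tests for high dimensional generalized linear models," *JRSS B*, 78, 1079–1102.

Ingster, Y. I., Tsybakov, A. B., and Verzelen, N. (2010), "Detection boundary in sparse regression," *Electronic Journal of Statistics*, 4, 1476–1526.

Lan, W., Wang, H., and Tsai, C.-L. (2014), "Testing covariates in high-dimensional regression," *Annals of the Institute of Statistical Mathematics*, 66, 279–301.

Lin, Z., Gao, Y., Wang, F., and Wang, H. (2023), "Testing sufficiency for transfer learning," arXiv:2304.05636.

Louart, C. (2026), "A central limit theorem for regularized M-estimators," arXiv:2608.15034.

Ma, R., Cai, T. T., and Li, H. (2021), "Global and simultaneous hypothesis testing for high-dimensional logistic regression models," *JASA*, 116, 984–998.

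Peng, Y., Huang, J., Tan, F., and Zhu, L. (2026), "Adaptive two-sample testing for regression discrepancy and model misspecification in high dimensions," arXiv:2611.28892.

Stefanski, L. A. and Carroll, R. J. (1987), "Conditional scores and optimal scores for generalized linear measurement-error models," *Biometrika*, 74, 703–716.

Sur, P. and Candès, E. J. (2019), "A modern maximum-likelihood theory for high-dimensional logistic regression," *PNAS*, 116, 14516–14525.

Yaakoubi, C., Louart, C., Tiomoko, M., and Liao, Z. (2026), "Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization," arXiv:2604.03146.

Yadlowsky, S., Yun, T., McLean, C., and D'Amour, A. (2021), "SLOE: a faster method for statistical inference in high-dimensional logistic regression," *NeurIPS*, 34.

Zhang, T., Louart, C., Tiomoko, M., and Liao, Z. (2026), "An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization," arXiv:2611.27754.

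## APPENDIX

### Appendix A. Technical Lemmas

Constants in $C$, $\lesssim$ and $O(\cdot)$ depend only on $K$, $R$ and the order of the moments involved. We write $A=O_{L^q}(s)$ if $(E\|A\|^q)^{1/q}\lesssim s$. An unspecified $q$ means every fixed $q$. For $t\in\mathbb R^m$, put $|t|_m^2=m^{-1}\sum_it_i^2$.

Let $x,x'$ be independent vectors with bounded sub-Gaussian norm. Let $A$ be a fixed matrix, $t$ a random scalar and $u$ a random vector of any dimension. The Minkowski and Cauchy–Schwarz inequalities give
$$
\begin{gathered}
Ax=O_{L^q}(\|A\|_F),\qquad x^\top x'=O_{L^q}(\sqrt p),\\
\|E(txx^\top)\|^2\lesssim Et^2,\qquad \|E(ux^\top)\|_F^2\lesssim E\|u\|^2 .
\end{gathered}\tag{A.1}
$$
Next let $x$ satisfy (C2), and let $t$ be a fixed positive continuous function of finitely many variables with bounded first moments. Then
$$
\lambda_{\min}\{E(txx^\top)\}\gtrsim1. \tag{A.2}
$$
Indeed, for unit $u$ we have $E\{t(u^\top x)^2\}\ge s\{1/R-CP(t<s)^{1/2}\}$, and we may take $s$ to be a small constant.

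Thus $\Sigma$, $J$, $\mathcal I_k$ and the multinomial Fisher information $\mathcal I$ have eigenvalues of order one. The expected logistic loss at $c$ is at least $E\{g(-|X^\top\theta|)|X^\top Bc|\}$, which is $\gtrsim\|c\|$ by (A.2) and Hölder's inequality. The loss at $0$ is $\log2$, so $\|\gamma\|\lesssim1$. Writing a difference of values of $g$ as an integral of $g'$, we also get $\|\eta\|\asymp\|\theta-B\gamma\|$.

**Lemma 1.** *Let $(s_i,x_i)$, $i\le m$, be i.i.d., with $|s_i|\le1$, $x_i$ as in (C2) and $p\le m$. Put $p_*=p+\log^2m$ and $\kappa=p_*/m$. With probability at least $1-Ce^{-\log^2m}$:*

1. *$\max_i\|x_i\|^2\lesssim p_*$ and $\|\sum_ix_ix_i^\top\|\lesssim m$. Hence $\|\sum_it_ix_i\|\lesssim m|t|_m$ for all $t$.*
2. *$\|m^{-1}\sum_it_ix_ix_i^\top\|\lesssim|t|_m^{1/2}+\kappa$ for all $t\in[-1,1]^m$.*
3. *The averages of $s_ix_i$ and $s_ix_ix_i^\top$ are within $C\sqrt\kappa$ of their means.*

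*Proof.* For a unit vector $u$ and an index set $S$, we have $E\exp\{\sum_{i\in S}(u^\top x_i)^2/R^2\}\le2^{|S|}$. A union bound over all $S$ and a $1/4$-net of size $9^p$ gives
$$
\Big\|\sum_{i\in S}x_ix_i^\top\Big\|\lesssim p_*+|S|\log(em/|S|)\quad\text{for all }S .
$$
This proves part 1. For part 2, apply it to $S=\{i:|t_i|>|t|_m^{1/2}\}$, which has at most $m|t|_m$ elements, and use part 1 for the other indices. Part 3 is Bernstein's inequality on the same net. ∎

**Lemma 2.** *Let $z_s\in\mathbb R^p$ be independent and centered, with sub-Gaussian norms at most $\lambda_s$. Put $\Lambda=\sum_s\lambda_s^2$ and $\mathcal W=\sum_{s<t}W_{st}$, where $W_{st}=a_{st}z_s^\top z_t$ and $|a_{st}|\le4$. If $p\to\infty$, $\max_s\lambda_s^2=o(\Lambda)$ and $\operatorname{var}\mathcal W\gtrsim p\Lambda^2$, then $\mathcal W/\sqrt{\operatorname{var}\mathcal W}\to_dN(0,1)$.*

*Proof.* Each $W_{st}$ has mean zero given either argument. For such sums, de Jong (1987, Proposition 3.2) gives asymptotic normality if the sums, over distinct indices, of $EW_{st}^4$, $EW_{st}^2W_{su}^2$ and $|EW_{st}W_{tu}W_{uv}W_{vs}|$ are all $o(\operatorname{var}^2\mathcal W)$. By (A.1), the first two sums are $O(p^2\Lambda^3\max_s\lambda_s^2)$. Each term of the third is a bounded multiple of the trace of a product of four covariance matrices. That sum is therefore $O(p\Lambda^4)$. ∎

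Put $e_i=\varepsilon_iX_i-\eta$, $\bar e=n^{-1}\sum_ie_i$ and $U^*=\{n(n-1)\}^{-1}\sum_{i\ne j}e_i^\top e_j$. Abbreviate $\eta_a=\eta_a(\gamma)$.

**Lemma 3.** *Let $\hat B_a$ and $\hat V_{a,kl}$ be any matrices independent of the target data with $\|\hat B_a-B\|+p\|\hat V_{a,kl}\|=o_p(1)$. Define $\hat\gamma$, $T$ and $\hat t$ from them as in Section 2.4. Then*
$$
\|\hat\gamma-\gamma\|=O_p(n^{-1/2}+\|\hat B_2^\top\eta_1\|)=o_p(1),\qquad |\hat\varepsilon_1-\varepsilon|_n=o_p(1),\qquad \hat t/\operatorname{tr}(\Sigma^2)\to_p1,
$$
*and*
$$
\begin{aligned}
T={}&\eta_1(\hat\gamma)^\top\eta_2(\hat\gamma)+(\eta_1+\eta_2)^\top\bar e+U^*\\
&+o_p\Big(\frac{\sqrt p}n+\frac{\|\eta_1\|+\|\eta_2\|}{\sqrt n}\Big)+O_p\Big(\frac{\|\hat\gamma-\gamma\|}{\sqrt n}\Big).
\end{aligned}\tag{A.3}
$$

*Proof.* By conditioning and passing to subsequences, we may treat the matrices as deterministic. Let $\mathcal C\subset\mathbb R^K$ be a fixed ball containing all points within distance 2 of $\gamma$. Uniformly on $\mathcal C$, every $c$-derivative of $r_a$ is $O_{L^4}(1)$, so every derivative of $\eta_a(c)$ is bounded. Also, $r_a$ and its gradient differ from $Y-g(X^\top Bc)$ and its gradient by $o(1)$ in $L^4$. The Sobolev inequality
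$$
\sup_{\mathcal C}f^2\lesssim\sum_{|j|\le K}\int_{\mathcal C}(\partial^jf)^2
$$
turns pointwise second moment bounds on all derivatives into uniform bounds.

It follows that $G_n-EG_n$ and its Jacobian are uniformly $O_p(n^{-1/2})$. Hence $G_n$ and its Jacobian are uniformly within $o_p(1)$ of $G(c)=E[\{Y-g(X^\top Bc)\}B^\top X]$ and its Jacobian. The same holds for the ordinary score defining $\tilde\gamma$. Now $G(\gamma)=0$, and $-\nabla G$ is uniformly positive definite by (A.2). Therefore $\tilde\gamma-\gamma=o_p(1)$ and, with probability tending to one,
$$
\|\hat\gamma-\gamma\|\lesssim\|G_n(\hat\gamma)-G_n(\gamma)\|\le2\|G_n(\gamma)\| .
$$
Since $EG_n(\gamma)=\hat B_2^\top\eta_1=o(1)$, the first claim follows. The second follows because $\psi$ is Lipschitz.

By Cauchy–Schwarz and (A.1), replacing $\hat\varepsilon_{1i}$ by $\varepsilon_i$ changes $\hat t$ by $o_p(p)$. The resulting U-statistic has mean $\operatorname{tr}(\Sigma^2)\asymp p$ and variance $O(p^2/n)$. This proves the third claim.

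Finally, put $e_{ai}(c)=r_a(X_i,Y_i;c)X_i-\eta_a(c)$. The statistic evaluated at $c$ is
$$
\eta_1(c)^\top\eta_2(c)+\{\eta_1(c)^\top\bar e_2(c)+\eta_2(c)^\top\bar e_1(c)\}+\frac1{n(n-1)}\sum_{i\ne j}e_{1i}(c)^\top e_{2j}(c).
$$
By (A.1), all derivatives of $e_{ai}$ have covariance matrices of bounded norm. So all derivatives of the second and third terms are $O_{L^2}(n^{-1/2})$ and $O_{L^2}(\sqrt p/n)$, respectively. By the Sobolev inequality, their gradients have these orders uniformly, which controls the change from $\hat\gamma$ to $\gamma$. At $c=\gamma$, use $\|\operatorname{cov}\{e_{ai}(\gamma)-e_i\}\|=o(1)$ to replace $e_{ai}$ by $e_i$. This gives (A.3). ∎

### Appendix B. Proof of Theorem 1

Apply Lemma 1, with $m=N$, to each block of the multinomial Hessian. Uniformly within distance $\kappa^{1/4}$ of $B$, the average negative Hessian is $\mathcal I+o_p(1)$ in operator norm. The average score $\bar s$ at $B$ is $O_p(\sqrt{p/N})$. By concavity, the maximum likelihood estimator satisfies
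$$
\operatorname{vec}(\hat B-B)=\mathcal I^{-1}\bar s+o_p(\sqrt{p/N}).
$$
Use Lemma 3 with $\hat B_1=\hat B_2=\hat B$ and $\hat V_{a,kl}=0$. Then $\hat\gamma=\tilde\gamma$, $T=T_P$ and $U^*=T^*$. By (A.2), $\|\eta_1(c)\|\asymp\|\hat Bc-\theta\|$ on $\mathcal C$. Thus both $\|\hat\gamma-\gamma\|$ and $\|\eta_1(\hat\gamma)\|$ are $O_p(n^{-1/2}+\sqrt{p/N})$. Since $\sqrt{p/(nN)}=o(\sqrt p/n+p/N)$, equation (A.3) becomes
$$
T_P=T^*+\|\eta_1(\hat\gamma)\|^2+o_p(\sqrt p/n+p/N).
$$
Lemmas 2 and 3 give $T^*/\hat\sigma_P\to_dN(0,1)$, and part 1 follows.

For part 2, note that $\|\gamma\|\gtrsim1$. Let $\Pi$ project onto the orthogonal complement of the columns of $B$, and put $\bar z=\Pi(\gamma^\top\otimes I)\mathcal I^{-1}\bar s$. Then
$$
\|\hat B\hat\gamma-\theta\|\ge\|\Pi(\hat B-B)\hat\gamma\|=\|\bar z\|+o_p(\sqrt{p/N}).
$$
Since $\operatorname{cov}(\bar s)=\mathcal I/N$, we have $E\|\bar z\|^2\gtrsim(p-K)/N$. As $\bar z$ is an average of centered sub-Gaussian vectors, $\operatorname{var}\|\bar z\|^2\lesssim p/N^2+p^2/N^3$. Hence $T_P\ge T^*+C^{-1}p/N+o_p(\sqrt p/n)$ with probability tending to one. Dividing by $\hat\sigma_P\asymp\sqrt p/n$ proves part 2. ∎

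### Appendix C. Proof of Theorem 2

Work within one half. Take $p_*$ and $\kappa\to0$ from Lemma 1, and put
$$
\delta=\sqrt{p_*}/m,\qquad \nu=p_*^{3/4}/m .
$$
Then $m\delta^2=\kappa$, $\delta\le\nu$ and $\nu=o(p^{1/4}/\sqrt m)$. In particular, $\nu\|\gamma\|=o(\rho)$.

Step 1 shows that the update is a contraction. Steps 2–6 study a reference tuning under which the folds are independent. Steps 7 and 8 return to the computed estimator.

**Step 1. Stability of the fit.** Let $\mathcal G$ be the event of Lemma 1 for one fold, with $s_i$ ranging over $\varepsilon_{ik}^*$, $\varepsilon_{ik}^*\varepsilon_{il}^*$ and $y_{ik}^2g'(x_i^\top\beta_k)$. Call a tuning *admissible* if its entries are at most $\sqrt\kappa$ in absolute value.

On $\mathcal G$, the following holds uniformly over admissible tunings. The left side of (2.4) is $O(m\sqrt\kappa)$ at $\beta_k$, and its Jacobian is $-m\{\mathcal I_k+o(1)\}$ on the ball $\|b-\beta_k\|\le\kappa^{1/4}$. By concavity there is a unique root, and in norm
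$$
\hat\beta_k-\beta_k=O(\sqrt\kappa),\qquad H_k/m=\mathcal I_k+o(1),\qquad S_{kl}/m=E(\varepsilon_{ik}^*\varepsilon_{il}^*x_ix_i^\top)+o(1). \tag{C.1}
$$
Suppose $\mathcal G$ holds for all four folds. Updated entries are then $O(\kappa)$, so all iterates are admissible. This proves the first assertion of the theorem.

Measure the distance $\tau$ between two admissible tunings by their Euclidean distance divided by $\sqrt m$. By Lemma 1(1), the roots differ by $O(\tau)$. So do the vectors $(w_{ik})_i$ and $(\phi_{ik}\phi_{il})_i$, in the norm $|\cdot|_m$. By the resolvent identity, each matrix of the form $H^{-1}$ or $H^{-1}SH^{-1}$ changes by at most three terms
$$
A\Big(\sum_it_ix_ix_i^\top\Big)A',\qquad \|A\|+\|A'\|\lesssim1/m,\quad |t|_m\lesssim\tau. \tag{C.2}
$$
By Cauchy–Schwarz, the matrix with entries $|x_j^\top Ax_i|\,|x_i^\top A'x_j|$ has row and column sums $O(\kappa)$. Its operator norm is therefore $O(\kappa)$, so the update is $C\kappa$-Lipschitz.

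**Step 2. A reference tuning.** For deterministic matrices $0\preceq Q_k,V_k\preceq C_1I/m$, take $h_{ik}=x_i^\top Q_kx_i$ and $v_{ik}=x_i^\top V_kx_i$. This tuning is admissible on $\mathcal G$ for large $m$. Off $\mathcal G$, set $\hat\beta_k=\beta_k$, $\phi_{ik}=w_{ik}=0$ and $H_k^{-1}=0$.

By Step 1, the map $(Q_k,V_k)\mapsto(EH_k^{-1},\,EH_k^{-1}\,ES_{kk}\,EH_k^{-1})$ is continuous. It preserves this compact convex set if $C_1$ is large. Brouwer's theorem gives a fixed point, which we use in Steps 3–6. Define
$$
\mu_k=E\hat\beta_k,\qquad V_{kl}=Q_kE(S_{kl})Q_l,\qquad V(c)=\sum_{k,l}c_kc_lV_{kl}\succeq0 .
$$
Thus $Q_k=EH_k^{-1}$ and $V_k=V_{kk}$.

**Step 3. Adding one observation.** Add an independent source observation with index $0$, and let $E_0$ integrate over it. A superscript $+$ denotes the fit to all $m+1$ observations with the same $Q_k,V_k$, and $\mathcal G^+$ is its good event. All quantities below are bounded by polynomials in $m$ and the covariate norms. The complement of $\mathcal G\cap\mathcal G^+$ thus contributes less than any power of $1/m$ to their moments, and we omit it. We drop the index $k$ where possible.

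Write $\Delta=\hat\beta^+-\hat\beta=\phi_0^+H^{-1}x_0+\xi$. The $m$-sample estimating function equals $-\phi_0^+x_0$ at $\hat\beta^+$. At $\hat\beta+\phi_0^+H^{-1}x_0$, it equals $-\phi_0^+x_0+\sum_{i\ge1}O\{(x_i^\top H^{-1}x_0)^2\}x_i$. Both points lie in the ball of Step 1, so $\|\xi\|^2\lesssim m^{-1}\sum_{i\ge1}(x_i^\top H^{-1}x_0)^4$. Conditionally on the fold, for any $u$ not depending on observation $0$, we obtain
$$
\xi=O_{L^q}(\delta^2),\qquad \Delta=O_{L^q}(\delta),\qquad u^\top\Delta=O_{L^q}(\|u\|/m). \tag{C.3}
$$

For an array $F$, let $\operatorname{var}F=E\|F-EF\|_F^2$. For symmetric statistics, the Efron–Stein inequality gives $\operatorname{var}F^+\le(m+1)E\|F^+-F\|_F^2$. Hence also
$$
\operatorname{var}F\lesssim mE\|F^+-F\|_F^2. \tag{C.4}
$$
Let $\hat B=(\hat\beta_1,\dots,\hat\beta_K)$. If the second derivative of a map $F$ has bilinear norm at most $\ell$, then (C.3) and (C.4) yield
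$$
\operatorname{var}F(\hat B)\lesssim m^{-1}\{E\|\nabla F(\hat B)\|_F^2+\kappa^2\ell^2\}. \tag{C.5}
$$
In particular, $\|\operatorname{cov}(\hat\beta)\|\lesssim1/m$.

Put $\psi_k(b)=\psi(y_{0k},x_0^\top b;v_{0k})$, and define
$$
M(b)=E_0\{\psi_k(b)x_0\},\qquad \mathcal H=-\nabla M,\qquad \mathcal K_{kl}(b_1,\dots,b_K)=E_0\{\psi_k(b_k)\psi_l(b_l)x_0x_0^\top\}.
$$
The derivatives of $\mathcal H$ and $\mathcal K_{kl}$ consist of tensors $E_0(t\,x_0^{\otimes3})$ with $t$ bounded. Using an independent copy $x_0'$, their squared Frobenius norms are $\lesssim E|x_0^\top x_0'|^3\lesssim p^{3/2}$. For these two maps $\ell\lesssim\sqrt p$, while for $M$ we have $\ell\lesssim1$. Let $\bar{\mathcal H}=E\mathcal H(\hat\beta)$. Apply (C.5) first to $\mathcal H$ and $\mathcal K_{kl}$, and then to $M(b)+\bar{\mathcal H}b$, whose derivative is $\bar{\mathcal H}-\mathcal H(b)$. This gives
$$
\operatorname{var}\mathcal H(\hat\beta)+\operatorname{var}\mathcal K_{kl}(\hat B)\lesssim m\nu^2,\qquad \operatorname{var}\{M(\hat\beta)+\bar{\mathcal H}\hat\beta\}\lesssim\nu^2. \tag{C.6}
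$$

**Step 4. Quadratic forms.** Let $x$ be a further independent vector satisfying (C2). Let $z=Ax$ and $z'=A'x$, where $A,A'$ are fixed and have bounded norm. We claim that
$$
z^\top(H^{-1}-Q)z'=O_{L^2}(\nu),\qquad m^{-2}z^\top(S_{kl}-ES_{kl})z'=O_{L^2}(\nu). \tag{C.7}
$$
We apply (C.4) given $x$. Since $m^{3/4}\delta^2\le\nu$, it suffices to show that adding observation $0$ changes each form by $O_{L^2}(m^{1/4}\delta^2)$.

Let $\bar\delta$ be the maximum of $|x_i^\top\Delta|$ over $i\ge1$, and of $|x_i^\top H^{-1}z|$ and $|x_i^\top H^{-1}z'|$ over $i\ge0$. Each of these is $O_{L^q}(\delta)$ for all $q$, so $\bar\delta=O_{L^q}(m^{1/8}\delta)$. Write
$$
H^+=\tilde H+w_0^+x_0x_0^\top,\qquad \tilde H=H+\Xi,\qquad \Xi=\sum_{i\ge1}(w_i^+-w_i)x_ix_i^\top .
$$
Then $\|\Xi\|\lesssim m\bar\delta$, and $\|\tilde H^{-1}\|\lesssim1/m$ by Step 1. Consequently
$$
\|\tilde H^{-1}-H^{-1}\|\lesssim\bar\delta/m,\qquad \|\tilde H^{-1}-H^{-1}+H^{-1}\Xi H^{-1}\|\lesssim\bar\delta^2/m. \tag{C.8}
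$$
Expand $w_i^+-w_i=w_i'x_i^\top\Delta+O(\bar\delta^2)$, where $w_i'$ is the derivative at $x_i^\top\hat\beta$. Then
$$
z^\top H^{-1}\Xi H^{-1}z'=u^\top\Delta+O(\|z\|\|z'\|\bar\delta^2/m),\qquad u=\sum_{i\ge1}w_i'(x_i^\top H^{-1}z)(x_i^\top H^{-1}z')x_i .
$$
The vector $u$ does not depend on observation $0$, and $\|u\|\lesssim m\bar\delta^2$. By (C.3), $u^\top\Delta=O_{L^2}(m^{1/4}\delta^2)$. The remainder terms have the same bound because $\|z\|\|z'\|/m=O_{L^q}(\kappa)$.

By the Sherman–Morrison formula, passing from $\tilde H$ to $H^+$ changes the form by at most $|z^\top\tilde H^{-1}x_0|\,|z'^\top\tilde H^{-1}x_0|$. Each factor is $O_{L^q}(m^{1/8}\delta)$ by (C.8). This proves the first claim.

The second form changes by a rank-one term of order $O_{L^2}(\delta^2)$ and by a sum over $i\ge1$. That sum is bounded exactly as $z^\top H^{-1}\Xi H^{-1}z'$ was, with $I/m$ in place of $H^{-1}$ and $\phi_{ik}\phi_{il}$ in place of $w_i$.

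**Step 5. Consequences of exchangeability.** By (2.3), $\phi_0^+=\psi(y_0,u_0;v_0)$, where
$$
u_0=x_0^\top\hat\beta^+-h_0\phi_0^+=x_0^\top\hat\beta+\phi_0^+x_0^\top(H^{-1}-Q)x_0+x_0^\top\xi=x_0^\top\hat\beta+O_{L^2}(\nu). \tag{C.9}
$$
By (A.1), $E_0(\phi_0^+x_0)=M(\hat\beta)+O_{L^2}(\nu)$. Exchangeability and (2.4) give $E(\phi_0^+x_0)=0$. Together with (C.6), this shows that
$$
\|EM(\hat\beta)\|\lesssim\nu,\qquad E_0(\phi_0^+x_0)=-\bar{\mathcal H}(\hat\beta-\mu)+O_{L^2}(\nu). \tag{C.10}
$$

Exchangeability also gives $(m+1)E\{w_0^+(H^+)^{-1}x_0x_0^\top\}=P(\mathcal G^+)I$. Moreover,
$$
w_0^+(H^+)^{-1}x_0=\frac{w_0^+}{1+w_0^+x_0^\top\tilde H^{-1}x_0}\,\tilde H^{-1}x_0 .
$$
By (C.7) and (C.8), $x_0^\top\tilde H^{-1}x_0=h_0+O_{L^2}(\nu)$, because $\kappa m^{1/8}\delta\le\nu$. Differentiating (2.3) gives $w_0^+/(1+w_0^+h_0)=-\partial_u\psi(y_0,u_0;v_0)$. So the fraction equals $\omega_0+O_{L^2}(\nu)$, where $\omega_0=-\partial_u\psi(y_0,x_0^\top\hat\beta;v_0)$. Using $\|x_0\|\lesssim\sqrt{p_*}$, (C.8) and $\kappa m^{1/8}\le\sqrt m\,\nu$, we get
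$$
(m+1)w_0^+(H^+)^{-1}x_0=m\omega_0H^{-1}x_0+O_{L^2}(\sqrt m\,\nu).
$$
Multiply by $x_0^\top$ and take expectations, noting that $E_0(\omega_0x_0x_0^\top)=\mathcal H(\hat\beta)$. The last bound in (A.1) and (C.6) give $\|I-mQ\bar{\mathcal H}\|_F\lesssim\sqrt m\,\nu$. Since $\|\operatorname{cov}(\hat\beta)\|\lesssim1/m$, equation (C.10) yields
$$
mQ_kE_0(\phi_{0k}^+x_0)=-(\hat\beta_k-\mu_k)+O_{L^2}(\nu). \tag{C.11}
$$

Next put $\mathcal K_{kl}^+=E_0(\phi_{0k}^+\phi_{0l}^+x_0x_0^\top)$. In Frobenius norm, it is within $O_{L^2}(\sqrt p\,\nu)$ of $\mathcal K_{kl}(\hat B)$, by (C.9). Its mean is $E(\phi_{1k}^+\phi_{1l}^+x_1x_1^\top)$, which is within $O(\sqrt p\,\delta)$ of $ES_{kl}/m$, by (C.3). Thus (C.6) gives $\|\mathcal K_{kl}^+-ES_{kl}/m\|_F=O_{L^2}(\sqrt m\,\nu)$. By (A.1) and then (C.7),
$$
m\,x^\top Q_k\mathcal K_{kl}^+H_l^{-1}x=x^\top Q_kE(S_{kl})H_l^{-1}x+O_{L^2}(\sqrt\kappa\,\nu)=x^\top V_{kl}x+O_{L^2}(\nu). \tag{C.12}
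$$

**Step 6. Gaussian approximation and bias.** For bounded $c$, put $W=\sum_kc_kx^\top(\hat\beta_k-\mu_k)$ and $v=x^\top V(c)x$. Let $\varphi$ be a function, possibly depending on $x$, whose first three derivatives are uniformly bounded. We claim that
$$
E\{\varphi(W)-\varphi(\sqrt v\,\mathcal N)\mid x\}=O_{L^2}(\nu\|c\|). \tag{C.13}
$$
Given $x$, the function $f(w)=-\int_0^1E\varphi'(tw+\sqrt{(1-t^2)v}\,\mathcal N)\,dt$ solves Stein's equation
$$
vf'(w)-wf(w)=\varphi(w)-E\varphi(\sqrt v\,\mathcal N).
$$
The functions $f,f',f''$ are bounded uniformly in $v$. Since $W^+$ is symmetric in the $m+1$ observations, (2.4) implies
$$
E\{f(W^+)\,m\,x^\top Q_kx_0\,\phi_{0k}^+\mid x\}=0 .
$$
By (C.3), $f(W^+)=f(W)+f'(W)\sum_lc_l\phi_{0l}^+x_0^\top H_l^{-1}x+O_{L^4}(\delta^2)$. Also $m\,x^\top Q_kx_0=O_{L^4}(m\delta)$, and $m\delta^3\le\nu$. Substitute, integrate over observation $0$, and apply (C.11) and (C.12). The error vector in (C.11) is independent of $x$, so its inner product with $x$ is still $O_{L^2}(\nu)$. We obtain
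$$
E\Big\{-f(W)\,x^\top(\hat\beta_k-\mu_k)+f'(W)\sum_lc_l\,x^\top V_{kl}x\;\Big|\;x\Big\}=O_{L^2}(\nu).
$$
Multiplying by $c_k$ and summing over $k$ proves (C.13).

Now let $(x,y_k)$ be an independent source observation and $v=x^\top V_kx$. Define $\Psi_x(u)=E\{\psi(y_k,u+\sqrt v\mathcal N;v)\mid x\}$. By (C.10), (C.13) and (A.1), we have $\|E\{\Psi_x(x^\top\mu_k)x\}\|\lesssim\nu$. By (2.2), $\Psi_x(x^\top\beta_k)=0$. Hence
$$
E\{\Psi_x(x^\top\mu_k)x\}=-E(txx^\top)(\mu_k-\beta_k),
$$
where $t$ is the average of $-\Psi_x'$ between $x^\top\beta_k$ and $x^\top\mu_k$. This is a fixed positive continuous function of $(B^\top x,x^\top\mu_k,v)$. By (A.2),
$$
\|\mu_k-\beta_k\|\lesssim\nu. \tag{C.14}
$$

**Step 7. The computed tuning.** Under the reference tuning the four folds are independent. Let $x$ be independent of three of them. Applying (C.7) to one fold at a time, conditionally on the others, gives
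$$
x^\top(H_k^{(s+1)})^{-1}S_{kl}^{(s+2)}(H_l^{(s+3)})^{-1}x=x^\top V_{kl}x+O_{L^2}(\nu). \tag{C.15}
$$
Take $x=x_i$ in fold $s$, both here and in (C.7). It follows that one update moves the reference tuning by a distance $\tau_*=O_p(\nu)$. If $\tau_j$ is the distance from the $j$th iterate to the reference tuning, Step 1 gives $\tau_{j+1}\le C\kappa\tau_j+\tau_*$. After $\lceil\log m\rceil$ rounds the distance is $O_p(\nu)$.

Let $\bar B$ be the average of the four reference fits. Then $\|\hat B_a-\bar B\|=O_p(\nu)$. Given the source data, the quadratic form of a matrix (C.2) in a target covariate $X$ has $L^2$ norm $\lesssim\delta^2\sum_i|t_i|\lesssim\kappa\tau$. Together with (C.15), this shows that $X^\top(\hat V_{a,kl}-V_{kl}/4)X$ has conditional $L^2$ norm $O_p(\nu)$. Therefore
$$
\eta_a(\gamma)=F(\bar B\gamma)+O_p(\nu\|\gamma\|),\qquad F(b)=E\{\psi(2Y-1,X^\top b;\bar v)X\},\quad \bar v=X^\top V(\gamma)X/4. \tag{C.16}
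$$

**Step 8. The expansion.** Apply (C.13), with $x=X$ and $c=\gamma/4$, to the four folds in turn, and then use (C.14). This gives
$$
EF(\bar B\gamma)=E\{\psi(2Y-1,X^\top B\gamma+\sqrt{\bar v}\,\mathcal N;\bar v)X\}+O(\nu\|\gamma\|).
$$
Given $X$, the mean of this $\psi$ is affine in $g(X^\top\theta)$. By (2.2), it vanishes when that probability equals $g(X^\top B\gamma)$. Its slope is within $\bar v/4$ of one, because $|g(u-v/2)+g(-u-v/2)-1|\le v/4$. Since $\bar v=O_{L^q}(\kappa)$ and $\|\theta-B\gamma\|\lesssim\|\eta\|$, we get
$$
EF(\bar B\gamma)=\eta+O(\kappa\|\eta\|+\nu\|\gamma\|). \tag{C.17}
$$

Define $D_a=F(\bar B\gamma)-EF(\bar B\gamma)-L_a$, which has mean zero. Add observation $0$ to one fold, and add its summand to $L_a$. For a unit vector $u$, (C.3) shows that $u^\top D_a$ changes by
$$
\frac1{4m}\sum_k\gamma_k\,u^\top\big\{\phi_{0k}^+\nabla F(\bar B\gamma)\,mH_k^{-1}+\varepsilon_{0k}^*J\mathcal I_k^{-1}\big\}x_0+O_{L^2}(\delta^2\|\gamma\|).
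$$
By (A.1) and (C.1), $\nabla F(\bar B\gamma)=-J+o(1)$ and $mH_k^{-1}=\mathcal I_k^{-1}+o(1)$. By (C.9), (C.1) and boundedness, $\phi_{0k}^+-\varepsilon_{0k}^*\to0$ in $L^4$. As $\delta^2=\kappa/m$, the change has $L^2$ norm at most $o(1)\|\gamma\|/m$, uniformly in $u$. Summing (C.4) over the four independent folds gives $\|\operatorname{cov}(D_a)\|\le o(1)\|\gamma\|^2/m$. Finally, (C.16) and (C.17) give the bound on $\zeta_a$. ∎

### Appendix D. Proof of Theorem 3

Put $\bar\rho=\rho+\|\eta\|$. Since $p\to\infty$, both $n^{-1/2}$ and $\|\gamma\|N^{-1/2}$ are $o(\rho)$.

**Step 1. The effect of $\hat\gamma$.** If $u$ is independent of half $a$, Theorem 2 gives
$$
u^\top(L_a+D_a)=O_p(\|u\|\|\gamma\|/\sqrt N)=o_p(\|u\|\rho). \tag{D.1}
$$
Since $B^\top\eta=0$, it follows that $\hat B_2^\top\eta_1=(\hat B_2-B)^\top\eta+o_p(\bar\rho)=o_p(\bar\rho)$. Lemma 3 then gives $\hat\gamma-\gamma=o_p(\bar\rho)$.

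The function $\eta_1(c)^\top\eta_2(c)$ has Hessian $O_p(1)$ on $\mathcal C$. Its gradient at $\gamma$ is $O_p(\bar\rho)$ by (D.1), because the derivative of each factor is independent of the other half. Hence $\eta_1(\hat\gamma)^\top\eta_2(\hat\gamma)=\eta_1^\top\eta_2+o_p(\bar\rho^2)$. Also $\|\eta_a\|=O_p(\bar\rho+\|\gamma\|\sqrt{p/N})$, so the remainders in (A.3) are $o_p(\bar\rho^2)$.

**Step 2. Asymptotic normality.** Insert Theorem 2 into (A.3), and let $a'\ne a$. Independent centered vectors satisfy $E(z^\top z')^2\le p\|\operatorname{cov}z\|\|\operatorname{cov}z'\|$. So the products of $D_a$ with $L_{a'}$, $D_{a'}$ and $\bar e$ are $o_p(\rho^2)$. By independence, the products of $\eta+\zeta_a$ with $L_{a'}+D_{a'}$ and $\bar e$ are $o_p(\bar\rho\rho)$. Therefore
$$
T=\|\eta\|^2+\mathcal W+o_p(\bar\rho^2),\qquad \mathcal W=U^*+(L_1+L_2)^\top\bar e+L_1^\top L_2. \tag{D.2}
$$

Let $\Gamma(c)=(4m)^{-1}J(\sum_{k,l}c_kc_l\Omega_{kl})J$, so that $\Gamma=\Gamma(\gamma)$. On the event $Y_i^*=k\ge1$, only $\varepsilon_{ik}^*$ is nonzero. Hence, by (A.2),
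$$
\sum_{k,l}c_kc_l\,u^\top\Omega_{kl}u\ \ge\ \sum_kc_k^2E\{1(Y_i^*=k)\,\varepsilon_{ik}^{*2}\,(x_i^\top\mathcal I_k^{-1}u)^2\}\ \gtrsim\ \|c\|^2\|u\|^2 .
$$
All eigenvalues of $\Gamma(c)$ are thus of order $\|c\|^2/N$, and $\sigma\asymp\rho^2$.

The three terms of $\mathcal W$ are uncorrelated, and $\operatorname{cov}(e_i)$ differs from $\Sigma$ by a bounded matrix of rank one. So $\operatorname{var}\mathcal W=\sigma^2\{1+o(1)\}$. Apply Lemma 2 to the vectors $e_i/n$ and the summands of $L_1$ and $L_2$, for which $\Lambda\asymp1/n+\|\gamma\|^2/N$. We get $\mathcal W/\sigma\to_dN(0,1)$, which proves the expansion of $T$.

**Step 3. Variance estimation.** By passing to subsequences, it suffices to treat two cases.

Suppose $p/n$ is bounded away from zero. Then $n=o(N)$, and the terms of $\sigma^2$ containing $\Gamma$ are $o(p/n^2)$. Their estimates are absent if $p>n$. If $p\le n$, they are $o_p(p/n^2)$, since $\|\hat\Sigma\|+\|\hat J\|=O_p(1)$ by Lemma 1. Lemma 3 gives $\hat\sigma/\sigma\to_p1$.

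Suppose instead that $p/n\to0$. Lemmas 1 and 3 give $\|\hat\Sigma-\Sigma\|+\|\hat J-J\|=o_p(1)$. By Theorem 2, $\|\hat\Gamma-\Gamma(\hat\gamma)\|\le o_p(1)\|\hat\gamma\|^2/N$. Hence $\hat\sigma/\sigma(\hat\gamma)\to_p1$, where $\sigma^2(c)=\|\Sigma/n\|_F^2+\|\Sigma/n+\Gamma(c)\|_F^2$. Moreover,
$$
|\sigma(\hat\gamma)-\sigma|\le\|\Gamma(\hat\gamma)-\Gamma\|_F\lesssim\frac{\sqrt p}N\big(\|\gamma\|\|\hat\gamma-\gamma\|+\|\hat\gamma-\gamma\|^2\big)=o_p(\bar\rho^2).
$$
This proves the assertion about $\hat\sigma$.

Parts 1 and 2 follow by taking subsequences on which $\|\eta\|^2/\sigma$ converges in $[0,\infty]$. For part 3, we have $U^*=T^*$ under $H_0$, and $\mathcal W-U^*=O_p\{\sqrt{p/(nN)}+\sqrt p/N\}=o_p(\sqrt p/n)$. Now apply (D.2). ∎

### Appendix E. Proofs of Theorems 4 and 5

Sufficiency in Theorem 4 is Theorem 3(3). If Theorem 5(1) failed for every $C_0$, the counterexamples would form a sequence satisfying (C1). This would contradict Theorem 3(2), since $\|\eta\|\gtrsim d$ and $\sigma\lesssim\varrho$.

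For the lower bounds, let both covariate laws be $N(0,I_p)$. Let $B_0=(b_1,\dots,b_K)$ consist of the first $K$ coordinate vectors, and put $p'=p-K\ge p/2$.

**Step 1. A chi-square bound.** We use the mixture method, as in Ingster et al. (2010). Let $P_0$ have $B=B_0$ and $\theta\in\{0,b_1\}$. Draw $u$ uniformly from $\{0\}^K\times\{\pm1/\sqrt{p'}\}^{p'}$. For $t\le1$, obtain $P_u$ by adding $tu$ to $\theta$, to $\beta_1$, or to both. These laws satisfy (C2)–(C3). Let $M$ be the number of affected observations and $\bar P$ the mixture over $u$.

The likelihood ratio of an affected observation $(x,y)$ is
$$
\ell(s)=\frac{e^{s1(y=1)}}{1+\pi(e^s-1)},\qquad s=tu^\top x,\quad \pi=P_0(y=1\mid x).
$$
Under $P_0$, the variable $s\sim N(0,t^2)$ is independent of $(y,\pi)$. Also $\ell(0)=1$ and $|\ell'|+|\ell''|\lesssim e^{|s|}$. Given $(y,\pi)$, the mean and variance of $\ell-1$ are therefore $O(t^2)$. The mean is zero if $\pi=1/2$, since $\ell-1$ is then odd.

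For $s'=tu'^\top x$, the Hermite expansion bounds the conditional covariance of $\ell(s)$ and $\ell(s')$ by $|u^\top u'|$ times the conditional variance. Hence $E_{P_0}\{\ell(s)\ell(s')\}\le1+Ct^4+Ct^2|u^\top u'|$. For independent $u,u'$, the bounded differences inequality gives $E\exp(\lambda\sqrt{p'}|u^\top u'|)\le e^{\lambda+\lambda^2/2}$ for $\lambda\geq 0$. Multiplying over observations and averaging over $u,u'$, we find
$$
\log\{1+\chi^2(\bar P\,\|\,P_0)\}\lesssim Mt^4+\frac{Mt^2}{\sqrt p}+\frac{M^2t^4}p. \tag{E.1}
$$
The term $Mt^4$ is absent if only the target is perturbed and $P_0$ has $\theta=0$.

**Step 2. Proof of Theorem 5(2).** Take $t^2=a\min(\varrho,1)$ with $0<a\le1$. If $n\le N$, start from $\theta=0$ and perturb $\theta$, so that $d=t$. If $n>N$, start from $\theta=b_1$ and perturb $\beta_1$, so that $d^2=t^2/(1+t^2)$ and $Nt^4\le a^2$. In both cases $P_0$ is a null distribution and (E.1) is $O(a)$. For small $a$, the total variation distance between $\bar P$ and $P_0$ is at most $\omega$. The claim follows with $c_0=a/2$.

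It remains to prove necessity in Theorem 4. Suppose $\hat T$ has the stated property, which then holds uniformly over the null class. If $N/(n+p)\not\to\infty$, there is a subsequence on which either $N+p=O(n)$, or $n=o(p)$ and $N=O(p)$. Constants below may depend on these bounds.

**Step 3. The case $N+p=O(n)$.** Start from $\theta=b_1$ and perturb both $\theta$ and $\beta_1$, with $t^2=a\sqrt p/n\to0$. Every $P_u$ is a null distribution. Let $T_0^*$ and $T_u^*$ be the oracle statistics of $P_0$ and $P_u$.

For each fixed $a$, (E.1) is bounded. So $\hat T-T_0^*=o_p(\sqrt p/n)$ also holds under $\bar P$. Therefore $T_0^*-T_u^*=o_p(\sqrt p/n)$ when $u$ is drawn from the prior and the data from $P_u$.

However, under $P_u$ this difference has mean
$$
\big\|E\big[\{g(X^\top(b_1+tu))-g(X^\top b_1)\}X\big]\big\|^2\gtrsim a\sqrt p/n,
$$
by (A.2). Its variance is $\lesssim p/n^2+t^2/n$, by the Hoeffding decomposition. For large $a$, Chebyshev's inequality gives a contradiction.

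**Step 4. The case $n=o(p)$ and $N=O(p)$.** We adapt the van Trees argument (Gill and Levit, 1995), using a data-dependent direction. Take $\theta=\beta_1=b_1+\vartheta$, where $\vartheta\sim N(0,I_{p'}/(4p'))$ on the last $p'$ coordinates. With probability tending to one, $\|\vartheta\|\le1$, and the distribution belongs to the null class.

Let $G$ have entries $X_i^\top X_j1(i\ne j)$, and put $\Theta=\varepsilon^\top G\varepsilon/(n\sqrt p)=(n-1)T^*/\sqrt p$. Given the covariates and $\vartheta$, the $\varepsilon_i$ are independent, centered and bounded. The Hanson–Wright inequality thus gives $E\Theta^4\lesssim E\|G\|_F^4/(n^4p^2)\lesssim1$. Truncating $(n-1)\hat T/\sqrt p$ at a slowly growing level yields bounded statistics $\hat\Theta$ with $E(\hat\Theta-\Theta)^2\to0$.

Let $\tilde X$ consist of the last $p'$ columns of the target design matrix. Let $\mathcal A$ be the event that $\|G\|\le C\sqrt{np}$, that $\lambda_{\min}(\tilde X\tilde X^\top)\ge p/2$, and that both design matrices have squared norm at most $Cp$. Standard Gaussian singular value bounds give $P(\mathcal A)\to1$. With $y=(2Y_i-1)_{i\le n}$, define
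$$
w=1_{\mathcal A}\,\tilde X^\top(\tilde X\tilde X^\top)^{-1}Gy/(n\sqrt p).
$$
This vector depends only on the data, and $\|w\|^2\lesssim1/p$.

Let $f$ be the joint density of $\vartheta$ and the data. Let $\partial_w$ denote differentiation in $\vartheta$ along $w$, with the data held fixed. On $\mathcal A$, the Hessian of $-\log f$ in $\vartheta$ has norm $O(p)$. Integration by parts gives
$$
E(\partial_w\log f)^2=-E\,\partial_w^2\log f\lesssim1,\qquad -E\,\partial_w\Theta=E\{(\Theta-\hat\Theta)\,\partial_w\log f\}\to0 .
$$

On the other hand, write $g_i'=g'(X_i^\top\theta)$. Direct differentiation gives
$$
-\partial_w\Theta=\frac{2\cdot1_{\mathcal A}}{n^2p}\sum_ig_i'(Gy)_i(G\varepsilon)_i .
$$
Given the covariates and $\vartheta$, we have $E(\varepsilon_jy_l)=2g_j'1(j=l)$. Therefore
$$
-E\,\partial_w\Theta=\frac4{n^2p}\sum_{i\ne j}E(1_{\mathcal A}\,g_i'g_j'G_{ij}^2)\gtrsim1 .
$$
The last bound holds because $E(g_i'g_j'G_{ij}^2)\gtrsim p$ by (A.2), while $E(1_{\mathcal A^c}G_{ij}^2)=o(p)$ by (A.1). This contradiction completes the proof. ∎
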